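# Confidence intervals for the error of a regression estimate in rearrangement invariant norms, with a free choice of design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the problem of evaluating the error $f-\widehat f$ of a given regression estimate from $N$ new observations. The design may be randomized and sequential, and points may be repeated. The noise variance has a known bound, and $f,\widehat f$ lie in a known Hölder ball of regularity $s\ge0$ on $[0,1]^d$, where $s=0$ means boundedness only. We show that the hidden part of the error is described by one function,
$$e_N(t)=\min\{N^{-s/(2s+d)},(Nt)^{-1/2}\}.$$
Under Gaussian noise, in every rearrangement invariant norm and for every design, honest confidence balls have radius at least of order $\|e_N\|$. In every Orlicz norm this bound is attained, with constants that do not depend on the norm, and larger errors are evaluated within a factor $1+\delta$. One experiment serves all rearrangement invariant norms at once if $N$ is replaced by $N/(\log N\log\log N)$ in the bound. This price cannot be reduced.

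**Key-words:** Nonparametric regression, confidence intervals, adaptive estimation, sequential design, rearrangement invariant norms

## 1 Introduction

Let an unknown function $f:[0,1]^d\to\mathbf R$ be accessible through the observations
$$y_i=f(x_i)+w_i,\qquad i=1,\dots,N. \tag{1}$$
An adaptive estimate $\widehat f$ converges at the rate allowed by the actual regularity of $f$ (cf. [14]), but it does not report the accuracy it has reached. Juditsky and Lepski [12] asked how well the error $m=\|f-\widehat f\|$ can be evaluated from data.

The known answers depend strongly on the norm. In the uniform norm, the two-point argument of Low [15] rules out confidence bands that adapt to regularity. For this reason [12] turned to $L_2$, and obtained the accuracy $N^{-2s/(4s+1)}$ for the equidistant design on a Sobolev ball ($d=1$, $s\ge1/4$). This is also the order of the smallest radius of an *honest* ball, that is, one with prescribed coverage on the whole class [2, 11, 16]. Such balls therefore adapt only up to regularity $2s$. There are related limits for $L_p$-balls [4], and for bands that may miss $f$ on a small set [3].

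These results concern grids, independent random designs or white noise. In a simulation or a planned experiment, the points $x_i$ are at our disposal. This freedom does not improve the $L_2$-rate of estimation on Hölder classes [5]. For evaluation of the error, it leads to two questions:

1. Which part of the error stays hidden, whatever the design?
2. How does the attainable accuracy depend on the norm?

We answer them for rearrangement invariant (r.i.) norms, which depend only on the distribution of $|f-\widehat f|$. They include the $L_p$, Orlicz, Lorentz and Marcinkiewicz norms. Suppose that $\widehat f$ comes from earlier data, and that $f,\widehat f$ lie in a known Hölder ball of regularity $s\ge0$. Put
$$h_N=N^{-\frac{s}{2s+d}},\qquad t_N=N^{-\frac{d}{2s+d}},\qquad e_N(t)=\min\{h_N,(Nt)^{-1/2}\},\quad 0<t<1. \tag{2}$$
Under Gaussian noise, no design gives honest balls of radius $o(\|e_N\|)$ (Theorem 1). In any Orlicz norm we construct a radius $\tau$ such that, with prescribed probability,
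$$m\le\tau\le\max\{(1+\delta)m,\;C\|e_N\|\}$$
(Theorem 3). Here the noise need only have a known variance bound. Some values of the optimal floor are:

| Norm | Order of $\Vert e_N\Vert$ |
|---|---|
| $L_p$, $1\le p<2$ | $N^{-1/2}$ |
| $L_2$ | $(\log N/N)^{1/2}$ |
| $L_p$, $2<p<\infty$ | $N^{-(s+d/p)/(2s+d)}$ |
| $\exp L^a$, $a\ge1$ | $N^{-s/(2s+d)}(\log N)^{-1/a}$ |

We also construct a confidence bound for the whole decreasing rearrangement of the error, which evaluates all r.i. norms together. Its cost is a factor $\log N\log\log N$ in the sample size, and this factor is necessary (Theorems 2 and 4). On classes invariant under shifts and contractions, it follows that the two-point obstruction is the only one, up to logarithms (Corollary 2). The optimal radius is then given by a modulus of continuity, as in the theory of linear functionals of Donoho and Liu [6].

Several of our tools have predecessors. Visiting many points briefly and a few points at length is Levin's allocation in property testing (see [9]). It also underlies multilevel nested simulation [8], from which we take the telescoping sum of Section 5; see [20] for recent work. Lee and Valiant [13] found the optimal sequential cost of estimating the proportion of positive coins when the two types are separated by a known gap. We use their ideas of screening by a stopped random walk and of bounding information one coin at a time. The iterated logarithm comes from the $J\log J$ cost of reading $J$ noisy bits (cf. [7]).

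Among related problems, noiseless randomized computation of $L_p$-norms is studied in [10], and quantiles and trimmed means of a population of bandit arms in [18]. Polynomial gains from replication in a different testing problem appear in [19].

Section 2 contains the definitions and Section 3 the lower bounds. The sequential procedures are described in Section 4. Section 5 gives a design that can be drawn before any observation is made. The proofs are collected in Section 6.

## 2 Designs, classes and norms

### 2.1 Designs and functional classes

A *design of size $N$* makes at most $N$ observations (1). Each $x_i$ may depend on the past and on an independent randomization. Given the past and $x_i$, the noise $w_i$ has an unknown law $Q_{x_i}$ with mean zero and variance at most $\sigma^2$. The bound $\sigma>0$ is known. By *Gaussian noise* we mean $Q_x=\mathcal N(0,\sigma^2)$.

The class $\mathcal F(0,L)$ consists of all measurable functions bounded by $L$. Let $s=l+\gamma$, with $l\ge0$ an integer and $0<\gamma\le1$. Then $\mathcal F(s,L)$ consists of the functions whose derivatives of orders $0,\dots,l$ are bounded by $L$, those of order $l$ being $\gamma$-Hölder with constant $L$.

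We condition on the data that produced $\widehat f$, so that $\widehat f$ is fixed. We assume $\widehat f\in\mathcal F(s,L)$ and write $g=f-\widehat f$. For $s=0$ the assumption is met by clipping. For $s>0$ it is met by taking a nearest point of the class in the norm of interest, which at most doubles the error.

We use (2) for all real $N\ge1$. Note that
$$Nh_N^2t_N=1,\qquad e_N\le\sqrt A\,e_{AN}\quad(A\ge1). \tag{3}$$

### 2.2 Rearrangement invariant norms

Let $\lambda(u)=\operatorname{mes}\{|g|>u\}$, and let $g^*(t)=\inf\{u\ge0:\lambda(u)\le t\}$ be the decreasing rearrangement of $g$. With $\Pi(u)=\int(|g|-u)_+$ we have the classical identity
$$K(t,g):=\int_0^tg^*=\min_{u\ge0}\{ut+\Pi(u)\}, \tag{4}$$
where the minimum is attained at $u=g^*(t)$.

An *r.i. norm* is a norm on $L_\infty(0,1)$ such that $K(\cdot,g_1)\le K(\cdot,g_2)$ implies $\|g_1\|\le\|g_2\|$. Every rearrangement invariant Banach function norm has this property [1, Ch. 2, Theorem 4.6]. For functions on the cube we set $\|g\|=\|g^*\|$. Since $\int_0^tg^*(r/q)\,dr\le qK(t,g)$,
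$$\|g^*(\cdot/q)\|\le q\|g\|\qquad(q\ge1). \tag{5}$$

Let $\Phi:[0,\infty)\to[0,\infty)$ be convex, with $\Phi(0)=0$ and $\Phi(1)=1$. The corresponding *Orlicz norm* is
$$\|g\|_\Phi=\inf\Big\{R>0:\int\Phi(|g|/R)\le1\Big\}.$$

## 3 Lower bounds for confidence intervals

In this section the noise is Gaussian, and $f_0$ is any function in $\mathcal F(s,L/2)$. In the first bound, the centre of the ball may depend on all the observations.

**Theorem 1** *There are $c>0$ and $N_0$, depending only on $s,d,L,\sigma$, with the following property. Take any design of size $N\ge N_0$ and any r.i. norm. If the statistics $\widetilde f,\tau$ satisfy*
$$P_f(\|f-\widetilde f\|\le\tau)\ge0.9\quad\text{for all }f\in\mathcal F(s,L),$$
*then $P_{f_0}(\tau\ge c\|e_N\|)\ge1/2$.*

Evaluating all norms together is more expensive.

**Theorem 2** *For every $A\ge1$ there are $c>0$ and $n_0$, depending only on $A,s,d,L,\sigma$, with the following property. Let $n\ge n_0$, and let a design of size $N$ report a number $\tau_{\|\cdot\|}$ for each r.i. norm. Suppose that for every $f\in\mathcal F(s,L)$, with probability at least $3/4$,*
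$$\|f-f_0\|\le\tau_{\|\cdot\|}\le A\big(\|f-f_0\|+\|e_n\|\big)\quad\text{for all r.i. norms.}$$
*Then $N\ge c\,n\log n\log\log n$.*

## 4 Sequential designs with a confidence interval

A *reading* at $x$ is a new observation at $x$ minus $\widehat f(x)$. In all algorithms we divide the readings by $\max(\sigma,2L)$, and rescale the output accordingly. Thus we may suppose that $\sigma\le1$ and $g\in\mathcal F(s,1)$.

The basic step is a test for an integral functional. Fix $1<q\le2$. Let $\nu$ be a measure on $(0,1]$, and put
$$\Psi(u)=\nu((0,u]),\qquad I(\nu)=\int h^{-2}\,\nu(dh).$$
We assume $I(\nu)<\infty$.

**Algorithm 1** Put $\eta=(q-1)/8$, $k=4/\eta^2$ and $b=\lceil\log_2(1/\eta)\rceil$. Let $M(h)$ be the least integer with $2^b(2/3)^{M(h)}\le\eta(1+\Psi(h))^{-2}$.

1. Draw a Poisson process of pairs $(x,h)$ with intensity $k\,dx\,\nu(dh)$.
2. For each pair, form successive votes. A vote uses the mean of $\lceil(\eta h)^{-2}\rceil$ new readings at $x$. It is $+1$ if this mean has absolute value at least $(1+q)h/2$, and $-1$ otherwise.
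3. Discard the pair as soon as the sum of its votes reaches $-b$. If it survives $M(h)$ votes, stop and record a *hit*.
4. Reject if there are more than $k(1+3\eta)$ hits. Also stop and reject if more than $C_qI(\nu)$ readings would be needed. Otherwise accept.

**Proposition 1** *For a suitable $C_q$, depending only on $q$, Algorithm 1 accepts with probability at least $3/4$ if $\int\Psi(|g|)\le1$. It rejects with probability at least $3/4$ if $\int\Psi(|g|/q)\ge q$.*

By a majority of independent runs, both error probabilities can be reduced to any $\beta$, using at most $C_q'I(\nu)\log(2/\beta)$ readings. We call this *testing $\nu$ at level $\beta$*.

Below, $c_1\in(0,1]$ is the constant of Lemma 2 in Section 6, and $c_1=1$ if $s=0$. The parameter $n$ is chosen to fit the available number of observations.

**Algorithm 2** Put $q=(1+\delta)^{1/5}$, $\rho=\|e_n\|_\Phi$ and $R_j=q^j\rho$.

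1. For $R\ge\rho$, let $\nu_R$ be the restriction to $(0,1]$ of the measure $d\Psi_R$, where
$$\Psi_R(u)=\min\Big\{\big(\Phi(u/R)-(q-1)\big)_+,\ \frac{q}{c_1t_n}\Big\}.$$
2. For $j=0,1,\dots$ test $\nu_{R_j}$ at level $\alpha2^{-j-1}$, until the first acceptance. If $R_j\ge1$, accept without sampling.
3. Output $\tau=q^4R_j$ for the accepted $j$.

**Theorem 3** *Let $\alpha,\delta\in(0,1]$. There is $C=C(\alpha,\delta,s,d,L,\sigma)$ with the following property. For every $N\ge1$ and every $\Phi$, there are a design of size $N$ and a statistic $\tau$ such that, for all $f,\widehat f\in\mathcal F(s,L)$,*
$$P_f\Big(\|g\|_\Phi\le\tau\le\max\big\{(1+\delta)\|g\|_\Phi,\ C\|e_N\|_\Phi\big\}\Big)\ge1-\alpha .$$
*If $s=0$, then $C$ does not depend on $d$.*

Theorems 1 and 3 determine the range of adaptation.

**Corollary 1** *Let the noise be Gaussian, $1\le p<\infty$ and $\beta>s$. Consider $L_p$-balls built from $N$ observations in all, with coverage at least $0.9$ on $\mathcal F(s,L)$. Under some design, their radius can be $O(N^{-\beta/(2\beta+d)})$ with probability at least $0.8$, uniformly on $\mathcal F(s,L)\cap\mathcal F(\beta,L)$, if and only if*
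$$(p-2)\beta\le ps+d .$$

Indeed, this condition says that $\|e_N\|_p=O(N^{-\beta/(2\beta+d)})$. It is necessary by Theorem 1 with $f_0=0$. For sufficiency, spend half the observations on an estimate with the usual rate $N^{-\beta/(2\beta+d)}$ [17], project it on $\mathcal F(s,L)$, and apply Theorem 3. The last two steps do not use $\beta$, so an adaptive estimate yields an adaptive ball in this range.

We now turn to all norms at once.

**Algorithm 3** Put $q=(1+\delta)^{1/3}$ and $J=\lfloor\log_qn\rfloor$.

1. For all integers $i,j\ge0$ with $2i+j\le J$, put $h=q^{-i}$ and $v=q^{-j}$. Test the measure with mass $1/v$ at the point $h$, at level $\alpha2^{2i+j-J-1}/(J+1)$.
2. Let $\widetilde e(t)$ be the minimum of $1$ and of the numbers $qh$, over accepted pairs $(h,v)$ with $qv\le t$.
3. If $s=0$, output $\widehat e=\widetilde e$. If $s>0$, put $t_0=c_1t_n/2$. Output $\widehat e(t)=\widetilde e(t)$ for $t\ge t_0$, and $\widehat e(t)=\max\{h_n,q\widetilde e(t_0)\}$ for $t<t_0$.

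**Theorem 4** *Let $\alpha,\delta\in(0,1]$, $N\ge16$ and $n=N/(\log N\log\log N)$. There are a design of size $N$ and a data-dependent function $\widehat e$ such that, for all $f,\widehat f\in\mathcal F(s,L)$, with probability at least $1-\alpha$,*
$$g^*(t)\le\widehat e(t)\le\max\Big\{(1+\delta)\,g^*\Big(\frac t{1+\delta}\Big),\ Ce_n(t)\Big\},\qquad0<t<1. \tag{6}$$
*The constant $C$ has the same dependence as in Theorem 3. On this event, by (5), every r.i. norm satisfies*
$$\|g\|\le\|\widehat e\|\le(1+\delta)^2\|g\|+C\|e_n\|.$$

**Remark:** On the event (6), for every $t$, the band $\widehat f\pm\widehat e(t)$ covers $f$ outside a set of measure at most $t$. Take $s=0$, so that this holds for all functions bounded by $L$. Suppose that $\widehat f$ happens to attain the uniform rate $(\log N/N)^{\beta/(2\beta+d)}$. Then the band has width of this order already for $t=(\log N/N)^{d/(2\beta+d)}\log\log N$. Up to the last factor, this is the volume of one smoothing window.

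Theorem 4 also applies to other prior information. Let $\mathcal G$ be a nonempty set of measurable periodic functions bounded by 1. Suppose that it is invariant under shifts, and under $g\mapsto\varphi\circ g$ for all 1-Lipschitz $\varphi$ with $\varphi(0)=0$. Examples are given by a bound on the total variation, on $\|\nabla g\|_r$, or on first-order moduli of continuity in $L_r$, isotropic or not. Put
$$\omega(\varepsilon)=\sup\{\|g\|:\ g\in\mathcal G,\ \|g\|_2\le\varepsilon\}.$$

**Corollary 2** *Let $N\ge16$ and $g\in\mathcal G$. The experiment of Theorem 4 with $s=0$ gives radii $\tau$ such that, with probability at least $1-\alpha$, for all r.i. norms,*
$$\|g\|\le\tau\le8\|g\|+C(\log N)^2\,\omega(N^{-1/2}).$$
*Conversely, under Gaussian noise and any design of size $N$, a ball with coverage at least $0.9$ on $\mathcal G$ has radius at least $c\,\omega(N^{-1/2})$ with $P_0$-probability at least $1/2$. The constants depend only on $\alpha$ and $\sigma$.*

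## 5 Simple non-sequential design

At the cost of more logarithms, both the sequential sampling and the factor $1+\delta$ can be removed.

**Algorithm 4** Take an integer $J\ge4$. Put $k=8J+1$, $n=2^J/J^2$ and $\kappa=C_1n^{-1/2}$, with $C_1=C_1(\alpha)$ large enough. An *$r$-median* is the median of $k$ means, each of $r$ separate readings at the same point.

1. For $j=0,\dots,J$, draw $2^{J-j}$ independent uniform points $X_{ji}$, and take $k2^j$ readings at each. Let $\widetilde g_j$ denote a $2^j$-median. Put $U_j=(|\widetilde g_j|-2^{1-j/2})_+$ and $U_{-1}=0$. At $X_{ji}$ compute both $U_j$ and $U_{j-1}$, and set
$$\widehat\Pi(u)=\sum_{j=0}^J2^{j-J}\sum_i\big[(U_j(X_{ji})-u)_+-(U_{j-1}(X_{ji})-u)_+\big].$$
2. If $s=0$, put $\widetilde g=0$. Otherwise divide $[0,1]^d$ into cubes of side $1/\lceil n^{1/(2s+d)}\rceil$. In each cube compute $\lceil h_n^{-2}\rceil$-medians on a regular grid of $(l+1)^d$ nodes. Let $\widetilde g$ interpolate them by a polynomial of degree at most $l$ in each variable.
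3. With $C_2=C_2(s,d)$ large enough, output the derivative $\widehat e$ of the concave nondecreasing function
$$\widehat K(t)=\min\Big\{\inf_{u\ge0}\big[ut+\sup_{z\ge u}\widehat\Pi(z)\big]+2\kappa\sqrt t,\ \ K(t,\widetilde g)+C_2h_nt\Big\}.$$

**Theorem 5** *Let $\alpha\in(0,1]$ and $N\ge2$. There are a design of size $N$, drawn in advance, and a data-dependent function $\widehat e$ such that, for all $f,\widehat f\in\mathcal F(s,L)$, with probability at least $1-\alpha$,*
$$\|g\|\le\|\widehat e\|\le\|g\|+C(\log N)^2\|e_N\|\quad\text{for all r.i. norms.}$$
*Here $C=C(\alpha,s,d,L,\sigma)$.*

**Comments:** This is an additive evaluation of the error, as sought in [12], although it holds in probability rather than in quadratic mean. We do not claim that the power of the logarithm in Theorem 5 or in Corollary 2 is optimal.

## 6 Proof of Theorems

The letters $c,C$ denote positive constants with the dependence allowed in the statement being proved. They never depend on the norm or on $N$. In the lower bounds we subtract $f_0$ from the observations and rescale so that $\sigma=1$. In the upper bounds we may take $N$ large, since for bounded $N$ the output $\tau=1$ or $\widehat e=1$ suffices.

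### 6.1 Proof of Theorem 1

Fix $\psi\in C^\infty$ with compact support in $(0,1)^d$, such that $0\le\psi\le1$ and $\operatorname{mes}\{\psi=1\}\ge1/2$. Given $n$, divide $[0,1]^d$ into cubes $B$ of side $1/\lceil n^{1/(2s+d)}\rceil$. There are at least $1/t_n$ of them. Let $\psi_B$ be $\psi$ rescaled to $B$. The supports are disjoint, so for some $c_0\in(0,1]$,
$$g=\sum_B\theta_B\psi_B\in\mathcal F(s,L/2)\quad\text{whenever}\quad\max_B|\theta_B|\le c_0h_n .$$

Take finitely many amplitudes $0<a_j\le c_0h_n$ with $a_{j+1}\le a_j/2$, and weights $v=(v_j)$. Let the $\theta_B$ be independent, equal to each of $\pm a_j$ with probability $v_j/2$, and zero otherwise. Denote by $P_v$ the resulting law of the data. Let $N_B$ be the number of design points in $B$, and put
$$T_j=\sum_B\min\{a_j^2N_B^2,\ a_j^{-2}\}.$$
Summing two geometric series for each $B$, we get
$$\sum_jT_j\le3\sum_BN_B\le3N. \tag{7}$$
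The lower bounds rest on (7) and on the following bound for the Kullback divergence.

**Proposition 2** *If $0\le v_j\le v_j'$ and $\sum_jv_j'\le1/4$, then for every design*
$$\mathrm{KL}(P_v,P_{v'})\le C\sum_j(v_j'-v_j)\,a_j^2\,E_vT_j,$$
*where $C$ is an absolute constant.*

To deduce Theorem 1, take $n=N$ and a small $\varepsilon\le c_0$. Put
$$a_j=\varepsilon h_N2^{-j},\qquad v_j=110\,t_N4^j,$$
for those $j\ge0$ with $v_j\le1/8$. For large $N$ the last weight exceeds $1/32$. Since $v_ja_j^2=110\varepsilon^2/N$, Proposition 2 and (7) give $\mathrm{KL}(P_0,P_v)\le C\varepsilon^2$. By Pinsker's inequality, we can fix $\varepsilon$ so that the total variation distance is at most $0.1$.

The number of cubes with amplitude $a_j$ is binomial, with mean at least $110\cdot4^j$. By Chebyshev's inequality, with prior probability at least $0.95$, all these numbers exceed half their means. In that case $g^*(t)\ge a_j$ for $t<v_j/4$.

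Given $t\in(0,1)$, take the least $j$ with $v_j/4>t/128$. Either $j=0$ or $v_j\le t/8$, and in both cases $a_j\ge\varepsilon e_N(t)$. Hence $g^*(t/128)\ge\varepsilon e_N(t)$. By (5), $\|g\|\ge2r$, where $r=\varepsilon\|e_N\|/256$.

On the event $\mathcal E=\{\|f_0-\widetilde f\|\le\tau<r\}$, the ball contains no $f_0+g$ with $\|g\|\ge2r$. Thus $P_v(\mathcal E)\le0.15$ and $P_0(\mathcal E)\le0.25$. Coverage at $f_0$ now gives $P_0(\tau<r)\le0.35$. ∎

### 6.2 Proof of Proposition 2

Put
$$S_B=\sum_i\psi_B(x_i)y_i,\qquad V_B=\sum_i\psi_B^2(x_i)\le N_B,\qquad\Lambda_{Bj}=\cosh(a_jS_B)\,e^{-a_j^2V_B/2}.$$
The sampling rules cancel in likelihood ratios. Therefore
$$\frac{dP_v}{dP_0}=\prod_BZ_B,\qquad Z_B=1+\sum_jv_j(\Lambda_{Bj}-1)\ge\frac34 .$$
Define $Z_B'$ in the same way from $v'$. Let $P^B$ be the law obtained from $P_v$ by setting $\theta_B=0$. Then $dP_v/dP^B=Z_B$ and $E^B\Lambda_{Bj}=1$.

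**Lemma 1** $E^B(\Lambda_{Bj}^{1/2}-1)^2\le C\,E^B\min\{a_j^4N_B^2,1\}$.

**Proof:** We omit the indices of $a,\Lambda,S,V$. Let $r=\lceil a^{-2}\rceil$, so that $a^2r\le2$. Let $\bar S,\bar V,\bar\Lambda$ be the quantities stopped at the $r$-th visit to $B$, or at the end of the experiment if there are fewer visits.

Under $P^B$, the increments of $S$ are conditionally centred Gaussian, and the increments of $V$ are their variances. Hence $S^2-V$ and $S^4-6S^2V+3V^2$ are martingales. This gives $E^B\bar S^2=E^B\bar V$ and, by the Cauchy–Schwarz inequality, $E^B\bar S^4\le36E^B\bar V^2$. Since $\log\cosh z\ge z^2/2-z^4/12$,
$$E^B(-\log\bar\Lambda)\le a^4E^B\bar S^4/12 .$$

If $N_B<r$, then $2(1-\Lambda^{1/2})\le-\log\Lambda=-\log\bar\Lambda$. If $N_B\ge r$, we use $\log\bar\Lambda\le a^2\bar S^2/2$ to write
$$2(1-\Lambda^{1/2})\le2\le-\log\bar\Lambda+3+a^4\bar S^4 .$$
Consequently
$$E^B(\Lambda^{1/2}-1)^2=2E^B(1-\Lambda^{1/2})\le72\,a^4E^B\bar V^2+3P^B(N_B\ge r).$$
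The lemma follows, because $\bar V\le\min(N_B,r)$. ∎

Let $\chi(z)=z^2$ for $|z|\le1$, and $\chi(z)=2|z|-1$ otherwise. This function is convex, $\chi(0)=0$, and $\chi(z-1)\le12(\sqrt z-1)^2$ for $z\ge0$.

Put $\Delta=Z_B'-Z_B$ and $z=\Delta/Z_B\ge-1/3$. In this range $z-\log(1+z)\le\min(z^2,|z|)$. Hence
$$Z_B\log\frac{Z_B}{Z_B'}+\Delta\le\frac43\chi(\Delta)\le\frac43\sum_j(v_j'-v_j)\,\chi(\Lambda_{Bj}-1).$$
Since $E^B\Delta=0$, Lemma 1 gives
$$\mathrm{KL}(P_v,P_{v'})=\sum_BE^B\Big[Z_B\log\frac{Z_B}{Z_B'}\Big]\le C\sum_j(v_j'-v_j)\sum_BE^B\min\{a_j^4N_B^2,1\}.$$
It remains to use $P^B\le\frac43P_v$. ∎

### 6.3 Proof of Theorem 2

We use the construction of Section 6.1 with the given $n$. Fix $\zeta$ with $s/(2s+d)<\zeta<1/2$, and let $\Gamma=29A$. Put
$$a_j=n^{-\zeta}\Gamma^{-j},\qquad v_j=\frac{\Gamma^2}{na_j^2},\qquad j=1,\dots,J,$$
where $J$ is the last index with $v_J\le1/8$. For large $n$ we have $J\asymp\log n$ and $a_j\le c_0h_n$. For $D\subset\{1,\dots,J\}$, let $P_D$ correspond to the weights $v_j1_{j\in D}$.

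We first show that the reported numbers determine $D$. Note that $\sum_jt_n/v_j\to0$. By Chebyshev's inequality, with prior probability $1-o(1)$ uniformly in $D$, for every $j\in D$ the cubes of amplitude $a_j$ have total volume in $[v_j/2,2v_j]$. On this event $K(v_j,g)\ge a_jv_j/4$ for $j\in D$. For $j\notin D$,
$$K(v_j,g)\le2\sum_{i<j}a_iv_i+\frac{a_jv_j}{\Gamma}\le\frac{5a_jv_j}\Gamma .$$
Also $K(v_j,e_n)\le2\sqrt{v_j/n}=2a_jv_j/\Gamma$.

Each $K(v_j,\cdot)$ is an r.i. norm. Let $\widehat D$ be the set of $j$ for which its reported value is at least $a_jv_j/4$. As $7A/\Gamma<1/4$, for large $n$ we have $P_D(\widehat D=D)\ge1/2$ for every $D$.

For $j\notin D$ put $k_{Dj}=\mathrm{KL}(P_D,P_{D\cup\{j\}})$. The data processing inequality, applied to the event $\{\widehat D=D\}$, gives
$$P_{D\cup\{j\}}(\widehat D=D)\ge\tfrac14e^{-2k_{Dj}}.$$
We sum over the $J2^{J-1}$ pairs $(D,j)$. For a fixed set $D\cup\{j\}$ the events on the left are disjoint, so the sum is at most $2^J$. By Jensen's inequality, the average of the $k_{Dj}$ is at least $\frac12\log(J/8)$.

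On the other hand, Proposition 2 and (7) give
$$\sum_{j\notin D}k_{Dj}\le C\Gamma^2N/n . \tag{8}$$
So the average is at most $CN/(nJ)$, and $N\ge c\,nJ\log J$. ∎

**Remark:** Theorem 3 does not extend to every single r.i. norm. For the weak $L_2$-norm $\sup_tK(t,\cdot)/\sqrt t$ we have $\|e_N\|\le2N^{-1/2}$. Take $A=1$, $D=\emptyset$ and $n=C'N/\log N$ in (8), with $C'$ large. Then some $P_{\{j\}}$ is within $0.1$ of $P_0$ in total variation, while $\|g\|\ge a_j\sqrt{v_j}/4\ge n^{-1/2}$ with prior probability $1-o(1)$. As in Section 6.1, honest balls have radius at least of order $(\log N/N)^{1/2}$.

### 6.4 Proof of Proposition 1 and a technical lemma

Consider first Algorithm 1 without the limit on readings. By Chebyshev's inequality, the mean used in a vote differs from $g(x)$ by $4\eta h$ or more with probability at most $1/16$. Let $\xi$ denote a vote.

If $|g(x)|\ge qh$, then $E2^{-\xi}\le2/3$. By the maximal inequality for supermartingales, the pair is discarded with probability at most $2^{-b}\le\eta$.

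If $|g(x)|<h$, then $E2^\xi\le2/3$, so the pair survives $i$ votes with probability at most $2^b(2/3)^i$. It uses at most $3\cdot2^b$ votes on average, and gives a hit with probability at most $\eta(1+\Psi(h))^{-2}$.

The number of hits is Poisson. Write its mean as $k\mu$. Since $\nu\{h:\Psi(h)\le z\}\le z$, we have $\int(1+\Psi)^{-2}d\nu\le1$. Thus
$$(1-\eta)\int\Psi(|g|/q)\le\mu\le\int\Psi(|g|)+\eta .$$
So $\mu\le1+\eta$ under the first hypothesis of the proposition, and $\mu\ge1+6\eta$ under the second. By Chebyshev's inequality and the stochastic ordering of Poisson laws, the comparison with $k(1+3\eta)$ errs with probability at most $1/8$.

The limit on readings can only cause rejection, so we need to consider it only when $\int\Psi(|g|)\le1$. In that case $\operatorname{mes}\{|g|\ge h\}\le2/(1+\Psi(h))$, while $M(h)\le C(1+\Psi(h))$. For each $h$, the expected number of votes at a uniform point $x$ is therefore at most $C$. Hence the expected total number of readings is at most $CI(\nu)$. By Markov's inequality, a large enough $C_qI(\nu)$ is exceeded with probability at most $1/8$. ∎

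In Theorems 3 and 4, regularity enters only through the following fact.

**Lemma 2** *Let $s>0$ and $q>1$. There is $c_1=c_1(s,d,q)\in(0,1]$ such that every $g\in\mathcal F(s,1)$ satisfies*
$$\operatorname{mes}\{|g|\ge\|g\|_\infty/q\}\ge c_1\|g\|_\infty^{d/s}.$$

**Proof:** Suppose $g\ne0$. Take a cube of side $\|g\|_\infty^{1/s}\le1$ inside $[0,1]^d$ that contains a maximum point of $|g|$. Rescale it to the unit cube and divide $g$ by $\|g\|_\infty$. The resulting function $G$ has supremum norm 1, and its derivatives of order $l$ have Hölder constant at most 1.

By Taylor's formula and the equivalence of norms on polynomials, all derivatives of $G$ up to order $l$ are bounded by $C(s,d)$. So these functions $G$ have a common modulus of continuity. Hence $|G|\ge1/q$ on a subcube of fixed volume containing the maximum point. ∎

### 6.5 Proof of Theorem 3

Put $\varepsilon=q-1$. Take $R=\vartheta\rho$ with $\vartheta\ge1$. By the definitions of $\rho$ and $e_n$,
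$$\int_0^{h_n}\min\Big\{1,\frac1{nu^2}\Big\}\,d\Phi(u/\rho)=\int_0^1\Phi(e_n/\rho)\le1. \tag{9}$$
In particular $\Phi(h_n/\rho)\le1/t_n$. Also $\rho\ge n^{-1/2}$, since $e_n\ge n^{-1/2}$.

*Number of readings.* As $\Phi(\varepsilon)\le\varepsilon$, the measure $\nu_R$ lives on $h\ge\varepsilon R$. There $u=h/\vartheta\ge\varepsilon n^{-1/2}$, so
$$u^{-2}\le\varepsilon^{-2}n\min\{1,(nu^2)^{-1}\}.$$
We use (9) for $h\le\vartheta h_n$, and the bound $q/(c_1t_n)$ on the total mass for $h>\vartheta h_n$. This gives
$$I(\nu_R)\le\frac n{\varepsilon^2\vartheta^2}+\frac q{c_1t_n\vartheta^2h_n^2}\le\frac{Cn}{\vartheta^2}.$$
Algorithm 2 therefore takes at most $Cn\sum_jq^{-2j}\log(2^{j+2}/\alpha)\le C'n$ readings. We choose $n=N/C'$. By (3), $\rho\le C\|e_N\|_\Phi$.

*Correctness.* If $\|g\|_\Phi\le R$, then $\int\Psi_R(|g|)\le1$. We claim that
$$\|g\|_\Phi>q^4R\quad\Longrightarrow\quad\int\Psi_R(|g|/q)\ge q. \tag{10}$$
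Let $H$ be the first point where $\Psi_R$ reaches its maximum. Since $\Phi(H/R)>1/t_n\ge\Phi(h_n/\rho)$, we have $H>h_n$.

If $\|g\|_\infty\le q^2H$, the cap in $\Psi_R$ does not affect $\Psi_R(|g|/q^2)$. By convexity of $\Phi$,
$$\int\Psi_R(|g|/q)\ge\int\Phi\Big(\frac{|g|}{q^2R}\Big)-\varepsilon\ge q^2-\varepsilon\ge q .$$
This case always holds when $s=0$. If $\|g\|_\infty>q^2H$, Lemma 2 shows that $|g|/q\ge H$ on a set of measure at least $c_1h_n^{d/s}=c_1t_n$. Again (10) follows.

By Proposition 1, with probability at least $1-\alpha$, every accepted $R_j$ satisfies $\|g\|_\Phi\le q^4R_j$, and every rejected one satisfies $\|g\|_\Phi>R_j$. Then
$$\|g\|_\Phi\le\tau\le\max\{q^5\|g\|_\Phi,\ q^4\rho\}.$$
For $s=0$ no constant involves $d$. ∎

### 6.6 Proof of Theorem 4 and Corollary 2

In Algorithm 3, at most $J+1$ pairs have $2i+j=J-r$, and each of them has $I(\nu)=q^{J-r}\le nq^{-r}$. The levels thus add up to at most $\alpha$. The number of readings is at most
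$$C(J+1)\,n\sum_{r\ge0}q^{-r}\log\frac{2^{r+2}(J+1)}\alpha\le Cn\log n\log\log n .$$
By (3), dividing $n$ by a constant changes only $C$ in (6). So the size of the design can be kept below $N$. We work on the event that no test errs.

If $(h,v)$ is accepted, then $\operatorname{mes}\{|g|\ge qh\}<qv$. Hence $g^*\le\widetilde e$.

Conversely, given $t$, take $v$ on the grid with $t/q^2<v\le t/q$, and put $z=\max\{g^*(v),(nv)^{-1/2}\}$. If $z<1$, take $h$ on the grid with $z<h\le qz$. The pair $(h,v)$ is tested, since $1/(vh^2)\le n$. It is accepted, since $\operatorname{mes}\{|g|\ge h\}\le v$. Thus $\widetilde e(t)\le q^2z$, and this also holds when $z\ge1$. We obtain
$$g^*(t)\le\widetilde e(t)\le\max\{q^2g^*(t/q^2),\ q^3(nt)^{-1/2}\}. \tag{11}$$
Together with $\widetilde e\le1$, this proves (6) for $s=0$.

Let $s>0$. For $t\ge t_0$ we have $(nt)^{-1/2}\le Ce_n(t)$, so (11) suffices. If $\|g\|_\infty\ge h_n$, Lemma 2 gives $g^*(t_0)\ge\|g\|_\infty/q$. Thus in all cases $\|g\|_\infty\le\max\{h_n,q\widetilde e(t_0)\}$. By (11), for $t<t_0$ this maximum is at most $\max\{q^3g^*(t/q^2),Ch_n\}$. Theorem 4 follows. ∎

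For Corollary 2, take $\delta=1$ and $s=0$, and let $C_0\ge1$ be the constant in (6). Since $\mathcal G$ is star-shaped, $\omega(A\varepsilon)\le A\omega(\varepsilon)$ for $A\ge1$. Put
$$\underline e(t)=\sup\{\widehat e(r):\ t\le r<1,\ \widehat e(r)>C_0(nr)^{-1/2}\},$$
with $\sup\emptyset=0$. By (6), $\underline e(t)\le2g^*(t/2)$, so $\|\underline e\|\le4\|g\|$.

Let $i_0=\lceil\log_2\sqrt n\rceil$. Write
$$|g|=\min(|g|,2^{-i_0})+\sum_hg_h,\qquad g_h=\min\{(|g|-h)_+,h\},$$
where $h=2^{-1},\dots,2^{-i_0}$. All terms belong to $\mathcal G$. The first term, and every $g_h$ with $h^2\lambda(h)\le C_0^2/n$, has norm at most $C_0\omega(n^{-1/2})$.

For any other $h$ and any $t<\lambda(h)$, there is $r\in[t,\lambda(h))$ with
$$C_0(nr)^{-1/2}<h<g^*(r)\le\widehat e(r).$$
Hence $h<\underline e(t)$. The sum of these remaining $g_h$ is a nondecreasing function of $|g|$, and its rearrangement at $t$ is at most $\sum_{h<\underline e(t)}h\le2\underline e(t)$. So we can take
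$$\tau=2\|\underline e\|+(i_0+1)C_0\,\omega(n^{-1/2}).$$

For the converse, choose $g\in\mathcal G$ with $\|g\|_2\le N^{-1/2}$ and $\|g\|\ge\omega(N^{-1/2})/2$. The average of $\mathrm{KL}(P_0,P_{\varepsilon g(\cdot+z)})$ over uniform shifts $z$ is at most $\varepsilon^2/(2\sigma^2)$. For small $\varepsilon$, some shift is therefore within $0.1$ of $P_0$ in total variation. We conclude as in Section 6.1. ∎

### 6.7 Proof of Theorem 5

Algorithm 4 uses at most $CJ^22^J$ readings. We take the largest $J$ that fits, so that $n\asymp N/\log^4N$.

By the inequalities of Chebyshev and Hoeffding, an $r$-median errs by more than $2/\sqrt r$ with probability at most $e^{-k/8}$. There are at most $C2^J$ medians. With probability $1-o(1)$, all of them are within this tolerance. Then Taylor's formula and the stability of interpolation on a fixed grid give $\|\widetilde g-g\|_\infty\le C_2h_n$. Moreover, at all points used,
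$$(|g|-2^{2-j/2})_+\le U_j\le|g|. \tag{12}$$

**Lemma 3** *For large $J$ and suitable $C_1$, with probability at least $1-\alpha/2$,*
$$|\widehat\Pi(u)-\Pi(u)|\le\kappa\sqrt{\lambda(u)}\qquad\text{for all }u\ge0. \tag{13}$$

**Proof:** Replace each $U_j$ by its projection on the interval (12). This changes nothing outside an event of probability $o(1)$, and the summands of $\widehat\Pi$ remain independent.

Fix $t\in(0,1]$, and let $W(t)$ be the supremum of $|\widehat\Pi-\Pi|$ over $u\ge g^*(t)$. The expectations telescope, so for such $u$,
$$0\le\Pi(u)-E\widehat\Pi(u)\le2^{2-J/2}t .$$
In the same range of $u$, the summand with indices $j,i$ equals $c_{ji}\,P(\xi_{ji}>u\mid\text{data})$. Here $\xi_{ji}$ is an auxiliary variable, uniform between $U_{j-1}(X_{ji})$ and $U_j(X_{ji})$, and
$$c_{ji}=2^{j-J}(U_j-U_{j-1})(X_{ji})\,1_{|g(X_{ji})|>g^*(t)} .$$
By (12), $\sum Ec_{ji}^2\le32(J+1)2^{-J}t$.

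Let $\epsilon_{ji}$ be independent random signs. We apply symmetrization, Jensen's inequality, and then Doob's inequality with the terms ordered by $\xi_{ji}$:
$$E\sup_{u\ge g^*(t)}|\widehat\Pi-E\widehat\Pi|^2\le4E\sup_u\Big|\sum\epsilon_{ji}c_{ji}1_{\xi_{ji}>u}\Big|^2\le16\sum Ec_{ji}^2 .$$
Thus $EW^2(t)\le CJ2^{-J}t$, and $E\sum_{r=0}^{2J}2^rW^2(2^{-r})\le C/n$.

If $\lambda(u)>4^{-J}$, choose $t=2^{-r}\in[\lambda(u),2\lambda(u))$. Then $u\ge g^*(t)$. So Markov's inequality gives (13) for all these $u$, with probability at least $1-\alpha/4$.

Finally, with probability at least $1-2^{1-J}$, no $X_{ji}$ lies in $\{|g|>g^*(4^{-J})\}$. For $\lambda(u)\le4^{-J}$ we then have $\widehat\Pi(u)=0$ and $\Pi(u)\le\lambda(u)\le\kappa\sqrt{\lambda(u)}$. ∎

Assume (13). Put $\bar\Pi(u)=\sup_{z\ge u}\widehat\Pi(z)$ and $K_0(t)=\inf_{u\ge0}[ut+\bar\Pi(u)]$. Taking $u=g^*(t)$ and using (4), we get
$$K_0(t)\le K(t,g)+\kappa\sqrt t .$$

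For the other direction, fix $u$ and let $y(z)=\Pi(z)-\bar\Pi(u)$ for $z\ge u$. Then $y\le\kappa\sqrt\lambda$, and $y'=-\lambda$ almost everywhere. As long as $y>0$, this gives $(1/y)'\ge\kappa^{-2}$. Hence $y(u+a)\le\kappa^2/a$ for every $a>0$. With $a=\kappa/\sqrt t$, identity (4) yields
$$K(t,g)\le(u+a)t+\Pi(u+a)\le ut+\bar\Pi(u)+2\kappa\sqrt t .$$
Therefore $K(t,g)\le K_0(t)+2\kappa\sqrt t$.

We also have $|K(t,\widetilde g)-K(t,g)|\le C_2h_nt$. Combining these bounds,
$$K(t,g)\le\widehat K(t)\le K(t,g)+\min\{3\kappa\sqrt t,\ 2C_2h_nt\}\le K(t,\,g^*+Ce_n).$$
Since $\widehat K(t)=K(t,\widehat e)$, every r.i. norm satisfies $\|g\|\le\|\widehat e\|\le\|g\|+C\|e_n\|$. By (3), $e_n\le C(\log N)^2e_N$. ∎

## References

[1] C. Bennett and R. Sharpley, *Interpolation of Operators*, Academic Press, 1988.

[2] T. Cai and M. Low, Adaptive confidence balls, *Ann. Statist.*, 34, 202–228, 2006.

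[3] T. Cai, M. Low and Z. Ma, Adaptive confidence bands for nonparametric regression functions, *J. Amer. Statist. Assoc.*, 109, 1054–1070, 2014.

[4] A. Carpentier, Honest and adaptive confidence sets in $L_p$, *Electron. J. Stat.*, 7, 2875–2923, 2013.

[5] R. Castro, R. Willett and R. Nowak, Faster rates in regression via active learning, *NIPS*, 2005.

[6] D. Donoho and R. Liu, Geometrizing rates of convergence, II, *Ann. Statist.*, 19, 633–667, 1991.

[7] U. Feige, P. Raghavan, D. Peleg and E. Upfal, Computing with noisy information, *SIAM J. Comput.*, 23, 1001–1018, 1994.

[8] M. Giles and A.-L. Haji-Ali, Multilevel nested simulation for efficient risk estimation, *SIAM/ASA J. Uncertain. Quantif.*, 7, 497–525, 2019.

[9] O. Goldreich, *Introduction to Property Testing*, Cambridge University Press, 2017.

[10] S. Heinrich, On the complexity of computing the $L_q$ norm, *J. Complexity*, 49, 1–26, 2018.

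[11] A. Juditsky and S. Lambert-Lacroix, Nonparametric confidence set estimation, *Math. Methods Statist.*, 12, 410–428, 2003.

[12] A. Juditsky and O. Lepski, *Confidence intervals for adaptive regression estimation*, INRIA Research Report 3580, 1998.

[13] J. Lee and P. Valiant, Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins, *SODA*, 2021; arXiv:1904.09228.

[14] O. Lepski, Asymptotically minimax adaptive estimation I, *Theory Probab. Appl.*, 36, 1991.

[15] M. Low, On nonparametric confidence intervals, *Ann. Statist.*, 25, 2547–2554, 1997.

[16] J. Robins and A. van der Vaart, Adaptive nonparametric confidence sets, *Ann. Statist.*, 34, 229–253, 2006.

[17] C. Stone, Optimal global rates of convergence for nonparametric regression, *Ann. Statist.*, 10, 1040–1053, 1982.

[18] Y. Wang, T. Baharav, Y. Han, J. Jiao and D. Tse, Beyond the best: estimating distribution functionals in infinite-armed bandits, *NeurIPS*, 2022; arXiv:2211.01743.

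[19] Z. Zheng and Y. Wang, Replication and adaptive sampling in tests for representation loss, arXiv:2612.49824.

[20] *Where curvature matters in adaptive estimation of nested expectations*, arXiv:2612.50848.
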